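\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\const}{const}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp bounds for reinforced optimal control}
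\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regression Monte Carlo solves a stochastic control problem by least squares
fits going backwards in time, and reinforced regression enlarges the basis of
each fit by value functions found at later dates. For $J$ dates and a finite
set $\cL$ of controls, Bayer, Belomestny, Hager, Pigato, Schoenmakers and
Spokoiny bounded the final error by the error of one fit times a factor of
order $|\cL|^J$. We show that the true worst-case factor is
$J\sqrt{\log|\cL|}$ for the Monte Carlo error and $J\sqrt{|\cL|}$ for the
approximation error. For problems of switching type, such as multiple stopping
and gas storage, one additional truncation lowers the first factor to order
$\sqrt J$ for arbitrary bases, and to a constant independent of $J$ for bases
of moderate leverage. The underlying Markov chain is arbitrary. We also give a
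version of the hierarchical algorithm whose cost is linear, instead of
quadratic, in the depth of the hierarchy.
\end{abstract}

\maketitle

\section{Introduction}

In many control problems from finance and energy markets, the decisions change
a variable with finitely many values, such as an inventory level or a number of
exercise rights, and have no influence on the prices that drive the rewards.
When the price process has many components, the usual numerical approach is
that of \cite{LS,TVR}: the conditional expectations in the Bellman equation are
replaced by regressions on simulated data. Each regression is fed with the
output of the previous one. The main theoretical question is therefore how the
errors of the $J$ steps combine. Already for optimal stopping, many
non-asymptotic estimates grow exponentially in $J$, see \cite{Eg,Za}.

Reinforced regression was introduced for optimal stopping in \cite{BSSZ}. It
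uses the value function estimated at one date as a basis function at the
preceding date. Bayer et al.\ \cite{BBH} extended it to a finite set $\cL$ of
controls and limited the resulting recursion to a depth $I$. They proved a cost
bound that is quadratic in $I$ \cite[Theorem~5.5]{BBH} and, for independent
samples at different dates, an error bound of order
\begin{equation}\label{eq:old}
  |\cL|^J(\varepsilon+\delta),
\end{equation}
see \cite[Proposition~6.2 and Corollary~6.3]{BBH}.\footnote{The corollary is
printed with $\varepsilon^2$ in place of $\varepsilon$. We quote what the
proposition yields.} Here $\delta$ is the approximation error of one step, and
$\varepsilon\asymp\sqrt{D\log M/M}$ for $D$ basis functions and $M$ samples.
In this introduction the a priori bound $W$ on the total reward is scaled to
one. The authors of \cite{BBH} expected the growth in $J$ to be an
overestimate.

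The exponential factor as such can be removed by known arguments. The analysis
of fitted value iteration \cite{MS}, specialized to exogenous states in
\cite{LWW}, leads to a bound of order $J\sqrt{|\cL|}\,(\varepsilon+\delta)$,
and we take this as the benchmark. Polynomial bounds for optimal switching of
diffusions with local bases are given in \cite{ACLP}. In general Markov
decision problems some dependence on the horizon has to remain. In the
discounted case, the sample size needed for a given relative accuracy is linear
in the effective horizon for tabular models \cite{AMK}, and quadratic for
offline data with function approximation \cite{XX}.

In this work we find the exact dependence on $J$ for linear regression spaces,
reinforced or not. In the general model of \cite{BBH} we replace
\eqref{eq:old} by
\begin{equation}\label{eq:new}
  J\sqrt{\frac{D\log(2|\cL|)}{M}}+J\sqrt{|\cL|}\,\delta ,
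\end{equation}
and we show that both terms are attained. Our main result concerns problems of
\emph{switching type}, in which the control moves on a fixed directed graph and
may always stay where it is. All three model problems of
\cite[Section~2]{BBH} are of this kind. For them, after one additional
truncation and up to factors polynomial in $|\cL|$, the first term of
\eqref{eq:new} becomes
\[
  \sqrt{JD/M}\quad\text{for any basis},\qquad
  \sqrt{Q/M}\quad\text{if the Christoffel function of the basis is at most }Q,
\]
the latter as soon as $M\gtrsim Q\log(JD)$. Both rates are attained as well.
Thus, for $Q\asymp D$, the whole backward induction has the Monte Carlo error
of a single regression. No smoothness, mixing or margin condition is involved.

More precisely, the sampling errors of the successive regressions are
martingale differences in reversed time, so they would cancel if the Bellman
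equation were linear. The maximum in that equation can prevent the
cancellation by selecting a favourable error at every date. We show that in a
problem of switching type it has little to select from. Controls in the same
strongly connected component of the graph have nearly the same value, and hence
nearly the same sampling error, while every path changes component fewer than
$|\cL|$ times. We combine this with two known tools: the leave-one-out analysis
of least squares \cite{FW,MVZ}, and the total variance argument of \cite{AMK},
which we apply directly to the estimated value functions.

\subsection*{Outline of the paper}
Section~\ref{sec:setting} introduces the control problem and the switching
structure. The algorithms are defined in Section~\ref{sec:alg}, and their cost
is estimated in Section~\ref{sec:cost}. Section~\ref{sec:conv} leads up to the
main result, Theorem~\ref{thm:main}, and derives the bounds stated above.
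Section~\ref{sec:ex} contains examples with matching lower bounds.

\section{Setting}\label{sec:setting}

We work in the model of \cite{BBH}. Let $J\ge1$ and let $(X_j)_{j=0}^J$ be a
Markov chain with marginal laws $\mu_j$ and transition operators
$P_jg(x)=\E[g(X_{j+1})\mid X_j=x]$. The set $\cL$ of controls and the set
$\cK$ of actions are finite. At date $j$, with control $y$ and state $x$, one
picks an action $a$ from a nonempty set $K_j(y,x)\subset\cK$, receives
$H_j(a,y,x)$, and continues with the control $\varphi_{j+1}(a,y)$. All data are
measurable, and
\[
  |H_j|\le C_H,\qquad W\coloneqq JC_H .
\]
The value and continuation functions satisfy $C_J^*=0$ and
\begin{equation}\label{eq:bellman}
  v_j^*(y,x)=\max_{a\in K_j(y,x)}
  \bigl(H_j(a,y,x)+C_j^*(\varphi_{j+1}(a,y),x)\bigr),\qquad
  C_j^*(z,\cdot)=P_jv_{j+1}^*(z,\cdot).
\end{equation}
In particular $|C_j^*|\le W$ and $|v_j^*|\le W+C_H\le2W$. The structure of the
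problem enters our estimates through a partition of the controls.

\begin{assumption}\label{ass:part}
We are given a partition of $\cL$ into nonempty classes $\cL_1,\dots,\cL_N$
and a number $B\ge0$ such that, for all $j$, $x$, $s$ and $y,y'\in\cL_s$,
\begin{enumerate}
\item[(i)] $\varphi_{j+1}(a,y)\in\cL_{\ge s}\coloneqq\cL_s\cup\dots\cup\cL_N$
for every $a\in K_j(y,x)$;
\item[(ii)] $|v_j^*(y,x)-v_j^*(y',x)|\le B$.
\end{enumerate}
\end{assumption}

This is no restriction, since the \emph{trivial partition} $N=1$, $B=4W$ always
qualifies. We fix a representative $z_s\in\cL_s$ of each class. We say that a
control $z$ \emph{can be held} if for all $j$ and $x$ some $a\in K_j(z,x)$ has
$\varphi_{j+1}(a,z)=z$. The problem is of \emph{switching type} if every
control can be held and the sets
$\{\varphi_{j+1}(a,y):a\in K_j(y,x)\}$ depend on $y$ only. These sets then
define a directed graph on $\cL$. The chain and the cash-flows may still
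depend on time in any way.

\begin{example}\label{ex:types}
In single and multiple stopping, $y$ counts the remaining rights and the edges
are $y\to y$ and $y\to y-1$. All strongly connected components are singletons.
In the gas storage problem the level stays or moves by one unit in either
direction, so there is one component. Optimal switching with any fixed set of
permitted switches, reversible or not, is also of switching type.
\end{example}

Two controls in one component need not be able to reach the same position at
the same time, unless the future moves are known. The next proof gets around
this by random guessing, as in pursuit games on graphs \cite{ARS}.

\begin{lemma}\label{lem:chase}
A problem of switching type satisfies Assumption~\ref{ass:part} with the
strongly connected components as classes and $B=4|\cL|^2C_H$.
\end{lemma}

\begin{proof}
A topological order of the components gives (i). For (ii), put $n=|\cL|$ and
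fix $j$, $x$ and two controls $y,y'$ in one component. A leader starts from
$y'$ and acts optimally. After the last date we let it stay where it is. A
follower starts from $y$ and proceeds in rounds of $n$ steps. At the start of a
round it uses independent randomness to draw a uniform vertex of the component
that the leader then occupies. It walks there and waits for the end of the
round. If the two controls now agree, it copies the leader from then on.
Otherwise it begins a new round. The walk is always possible, because the
leader's component can be reached from every component the leader has visited.

Condition on the trajectory of $X$, which fixes the leader's path. The leader
changes component in at most $n-1$ rounds. Every other round succeeds with
probability at least $1/n$, whatever happened before. So the expected number of
rounds is less than $2n$, and the cash-flows differ at no more than $2n^2$
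dates on average. For each outcome of its randomization, the follower uses an
admissible policy. Hence $v_j^*(y,x)\ge v_j^*(y',x)-4n^2C_H$, and (ii) follows
by symmetry.
\end{proof}

\section{Reinforced regression algorithms}\label{sec:alg}

As in the convergence analysis of \cite{BBH}, each date has its own sample. Let
$(X_j^{(m)},\bar X_{j+1}^{(m)})$, $0\le j<J$, $1\le m\le M$, be independent
pairs distributed as $(X_j,X_{j+1})$. Let $\cG_j$ be generated by the pairs of
the dates $j,\dots,J-1$, with $\cG_J$ trivial.

\subsection{The backward step}\label{sec:step}
Put $v_J=v_J^*$. For $j<J$, let $\Psi_j$ be the span of at most $D$ functions
of $x$, and let $u_j(z,\cdot)$, $z\in\cL$, be bounded \emph{offsets}. The basis
functions and the offsets may be any $\cG_{j+1}$-measurable random functions.
Set $f_j(z,\cdot)=u_j(z,\cdot)+w_z$, where
\begin{equation}\label{eq:ls}
  w_z\in\argmin_{w\in\Psi_j}\sum_{m=1}^M
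  \bigl|v_{j+1}(z,\bar X_{j+1}^{(m)})-u_j(z,X_j^{(m)})-w(X_j^{(m)})\bigr|^2
\end{equation}
is selected by a fixed measurable rule. With $T_Wt=\max(-W,\min(t,W))$, define
for $y\in\cL_s$
\begin{align}
  \tilde v_j(y,x)&=\max_{a\in K_j(y,x)}
  \bigl(H_j(a,y,x)+T_Wf_j(\varphi_{j+1}(a,y),x)\bigr),\label{eq:max}\\
  v_j(y,x)&=\max\Bigl(\tilde v_j(y,x),\
  \max_{y'\in\cL_s}\tilde v_j(y',x)-B\Bigr).\label{eq:trunc}
\end{align}
Then $|v_j|\le W+C_H$, and $v_j(\cdot,x)$ varies by at most $B$ on each class.

The truncation \eqref{eq:trunc} does nothing for the trivial partition or for
singleton classes. In those cases, with $u_j=0$, we recover the scheme analyzed
in \cite[Section~6]{BBH} for linear spaces. Standard regression uses the span
of fixed functions $\psi_1,\dots,\psi_K$. Fully reinforced regression adds the
functions $v_{j+1}(z,\cdot)$. The top levels of the hierarchical algorithms A
and B of \cite{BBH} add $R$ value functions of the level below, so that
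$D=K+R$ when the same ones are used for all controls. The offset provides a
further kind of reinforcement, in which the coefficient of $v_{j+1}(z,\cdot)$
is prescribed instead of estimated.

\subsection{A hierarchy with restarts}\label{sec:restart}
Algorithm B of \cite{BBH} starts a new chain of reinforced regressions at every
date, so that $I+1$ chains are alive at a time. We start one at every $I$th
date and let it run for $2I$ dates. Fix $I\ge1$ and sets $\cL^z\subset\cL$,
$z\in\cL$, with $|\cL^z|\le R$. For each multiple $\tau$ of $I$ we construct
functions $v_j^{[\tau]}$ at the dates $j$ with $0\le\tau-j<2I$. At every date
there are exactly two such $\tau$, and the output is
\[
  v_j\coloneqq v_j^{[\tau]}\quad\text{for the one with }I\le\tau-j<2I .
\]
We put $v_J^{[\tau]}=v_J^*$. For $j<J$ we obtain $v_j^{[\tau]}$ from
\eqref{eq:ls}--\eqref{eq:trunc} with zero offset and the output $v_{j+1}$ as
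the target. The basis for the control $z$ consists of $\psi_1,\dots,\psi_K$
and, if $j<\tau$, of $v_{j+1}^{[\tau]}(y,\cdot)$, $y\in\cL^z$.

\begin{remark}
The output at date $j$ is reinforced to depth at least $\min(I,J-j)$, as in
algorithm B. Apart from the truncations, $I=1$ gives algorithm B and $I\ge J$
gives reinforced regression of full depth. In between, the spaces differ from
those of algorithm B, and so may their approximation errors. If $\cL^z$ does
not depend on $z$, the output is an instance of Section~\ref{sec:step} with
$D=K+R$.
\end{remark}

\section{Computational cost}\label{sec:cost}

We count arithmetic operations and evaluations of $\psi_k$ and of the problem
data at unit cost. The simulation of one pair costs $c_X$. By $\const$ we
denote positive absolute constants.

\begin{lemma}\label{lem:eval}
Given the regression coefficients, the vector $(v_j^{[\tau]}(y,x))_{y\in\cL}$
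can be computed at cost $\const I(K+R+|\cK|)|\cL|$.
\end{lemma}

\begin{proof}
Compute the vectors $v_l^{[\tau]}(\cdot,x)$ for $l=\min(\tau,J),\dots,j$ in
this order. There are at most $2I$ of them. Each requires $|\cL|$ linear
combinations of at most $K+R$ known numbers, $|\cL|$ maxima over at most
$|\cK|$ actions, and $\const|\cL|$ operations for the truncations.
\end{proof}

\begin{theorem}\label{thm:cost}
For $M\ge K+R$, the algorithm of Section~\ref{sec:restart} can be run with
\[
  \cost\le\const MJ\bigl(c_X+I(K+R+|\cK|)|\cL|+K^2+R^2|\cL|\bigr).
\]
\end{theorem}

\begin{proof}
Fix a date. For each sample pair we need the target vector and at most two
reinforcing vectors, whose cost is given by Lemma~\ref{lem:eval}. The $K$ fixed
columns of the design are orthonormalized once, discarding dependent ones, at
cost $\const MK^2$. Projecting them out of the at most $3|\cL|$ target and
reinforcing columns costs $\const MK|\cL|$. Each of the $2|\cL|$ regressions
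then has at most $R$ regressors and is solved at cost $\const M(R^2+1)$. Its
coefficients of $\psi_1,\dots,\psi_K$ follow by back substitution at cost
$\const K(K+R)\le\const MK$.
\end{proof}

For comparison, the bound of \cite[Theorem~5.5]{BBH} is
$\const MJ\bigl(c_X+I^2(K+|\cK|+|\cL|)|\cL|+(K+R)^2|\cL|\bigr)$.

\section{Convergence analysis}\label{sec:conv}

We consider the general scheme of Section~\ref{sec:step}. From now on $X$ is a
trajectory independent of the samples, and $\|\cdot\|$ is the $L_2$ norm with
respect to both. The error to be estimated is the one in
\cite[Corollary~6.3]{BBH}:
\[
  \cE_j\coloneqq\Bigl\|\max_{y\in\cL}|e_j(y,X_j)|\Bigr\|,\qquad
  e_j\coloneqq v_j-v_j^* .
\]
Let $\widetilde C_j(z,\cdot)=P_jv_{j+1}(z,\cdot)$ and
$\sigma_j^2(z,\cdot)=P_j[v_{j+1}(z,\cdot)^2]-\widetilde C_j(z,\cdot)^2\le4W^2$.
Put $\Lambda=1+\log(2|\cL|)$ and
\[
  \delta_j^2\coloneqq\max_{z\in\cL}\E\inf_{w\in\Psi_j}
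  \int\bigl|\widetilde C_j(z,\cdot)-u_j(z,\cdot)-w\bigr|^2\,d\mu_j .
\]
For $u_j=0$, the hypothesis of \cite[Corollary~6.3]{BBH} implies
$\delta_j\le\delta$ for all $j$.

The \emph{leverage} of a point $x$ at date $j$ is
\[
  h_j(x)\coloneqq\sup_{w\in\Psi_j}
  \frac{w(x)^2}{w(x)^2+\sum_{m=1}^Mw(X_j^{(m)})^2},\qquad 0/0\coloneqq0,
\]
and we write $h_j=h_j(X_j)$. Call $x$ \emph{regular} if $h_j(x)\le1/2$. For
such $x$, the value $w(x)$ is a linear functional of the vector
$(w(X_j^{(m)}))_{m=1}^M$. It is represented by a unique $\alpha=\alpha(x)$ in
the space of these vectors, and
\begin{equation}\label{eq:alpha}
  |\alpha|^2=\frac{h_j(x)}{1-h_j(x)}\le2h_j(x)\le1 .
\end{equation}
The value at $x$ of any least squares fit is the scalar product of $\alpha$
with the responses. At regular points we therefore have
\begin{equation}\label{eq:dec}
  f_j(z,x)=\widetilde C_j(z,x)+\zeta_j(z,x)+b_j(z,x),
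\end{equation}
where, with $g_z=\widetilde C_j(z,\cdot)-u_j(z,\cdot)$,
\[
  \zeta_j(z,x)=\sum_{m=1}^M\alpha_m
  \bigl(v_{j+1}(z,\bar X_{j+1}^{(m)})-\widetilde C_j(z,X_j^{(m)})\bigr),\qquad
  b_j(z,x)=\sum_{m=1}^M\alpha_mg_z(X_j^{(m)})-g_z(x).
\]
At all other points we set $\zeta_j=b_j=0$. Given $\cG_{j+1}$, $X$ and the
design points $X_j^{(m)}$, the terms of $\zeta_j(z,X_j)$ are bounded,
independent and centred. In particular,
\begin{equation}\label{eq:mart}
  \E[\zeta_j(z,X_j)\mid\cG_{j+1}\vee\sigma(X)]=0 .
\end{equation}

We begin with a single regression. Parts (a) and (b) of the following lemma are
the leave-one-out argument of \cite{FW,MVZ}.

\begin{lemma}\label{lem:one}
For all $j<J$ and $z\in\cL$,
\begin{enumerate}
\item[(a)] $\E h_j\le D/M$;
\item[(b)] $\|b_j(z,X_j)\|\le2\delta_j$;
\item[(c)] $\|\zeta_j(z,X_j)\|^2\le4\E[h_j\sigma_j^2(z,X_j)]$;
\item[(d)] $\bigl\|\max_s\max_{y\in\cL_s}
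|\zeta_j(y,X_j)-\zeta_j(z_s,X_j)|\bigr\|\le2B\sqrt{\Lambda D/M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue conditionally on $\cG_{j+1}$ and integrate at the end. Put
$X_j^{(0)}=X_j$, so that $X_j^{(0)},\dots,X_j^{(M)}$ are i.i.d. Let $\Pi$ be
the orthogonal projection of $\R^{M+1}$ onto
$V=\{(w(X_j^{(m)}))_{m=0}^M:w\in\Psi_j\}$. Then $h_j=\Pi_{00}$. As the trace of
$\Pi$ is at most $D$, exchangeability gives (a).

If $X_j$ is regular, then $(1,-\alpha)$ is orthogonal to $V$ and
$(|\alpha|^2,\alpha)$ belongs to $V$. Their sum is $1+|\alpha|^2$ times the
unit vector $\mathbf e_0=(1,0,\dots,0)$. Hence
\begin{equation}\label{eq:loo}
  (1,-\alpha)=(1+|\alpha|^2)(\mathrm{Id}-\Pi)\mathbf e_0 .
\end{equation}
For $w\in\Psi_j$ let $\mathbf g=((g_z-w)(X_j^{(m)}))_{m=0}^M$. Subtracting $w$
from $g_z$ does not change $b_j$, so \eqref{eq:loo} gives
$|b_j(z,X_j)|\le2|((\mathrm{Id}-\Pi)\mathbf g)_0|$. By exchangeability,
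\[
  \E b_j(z,X_j)^2\le\frac{4}{M+1}\E|(\mathrm{Id}-\Pi)\mathbf g|^2
  \le4\int(g_z-w)^2\,d\mu_j .
\]
Taking the infimum over $w$ proves (b).

By \eqref{eq:loo} we also have $|\alpha_m|\le2|\Pi_{0m}|$. Interchanging the
points with indices $0$ and $m$, and using $\Pi^2=\Pi$, we obtain (c):
\[
  \E\zeta_j(z,X_j)^2\le4\sum_{m=1}^M\E\bigl[\Pi_{0m}^2\sigma_j^2(z,X_j^{(m)})\bigr]
  =4\sum_{m=1}^M\E\bigl[\Pi_{0m}^2\sigma_j^2(z,X_j)\bigr]
  \le4\E\bigl[\Pi_{00}\sigma_j^2(z,X_j)\bigr].
\]

For (d), condition also on the $M+1$ points, with $X_j$ regular. We may assume
$B|\alpha|>0$. For $y\in\cL_s$ the function
$v_{j+1}(y,\cdot)-v_{j+1}(z_s,\cdot)$ takes values in $[-B,B]$. By Hoeffding's
inequality and a union bound, the maximum in (d) has conditional second moment
at most
\[
  \int_0^\infty\min\bigl(1,2|\cL|e^{-t/(2B^2|\alpha|^2)}\bigr)\,dt
  =2B^2|\alpha|^2\Lambda .
\]
Now apply \eqref{eq:alpha} and (a).
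\end{proof}

Next we follow the errors through the Bellman equation. Fix $j<J$ and put
\[
  \Theta_s^2\coloneqq\sum_{l=j}^{J-1}\|\zeta_l(z_s,X_l)\|^2,\qquad
  A_l\coloneqq\bigcup_{k=l}^{J-1}\{h_k>1/2\},\qquad A_J\coloneqq\emptyset .
\]
The point of the next lemma is that the noise of the representatives enters
only through these sums of squares.

\begin{lemma}\label{lem:path}
We have
\[
  \cE_j\le4\sum_{s=1}^N\Theta_s+2W\PP(A_j)^{1/2}
  +2(J-j)B\sqrt{\frac{\Lambda D}{M}}+2\sqrt{|\cL|}\sum_{l=j}^{J-1}\delta_l .
\]
\end{lemma}

\begin{proof}
Fix one of the signs $\pm$ and let
$F_l(s,x)=\max_{y\in\cL_{\ge s}}(\pm e_l(y,x))^+$. Consider the map
\eqref{eq:max}--\eqref{eq:trunc} that takes $T_Wf_l(\cdot,x)$ to
$v_l(\cdot,x)$. It is monotone and commutes with the addition of constants. By
Assumption~\ref{ass:part}, it takes $C_l^*(\cdot,x)$ to $v_l^*(\cdot,x)$, and
its outputs on $\cL_{\ge s}$ depend only on its inputs on $\cL_{\ge s}$. Since
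$|C_l^*|\le W$, it follows that for $l<J$
\begin{equation}\label{eq:mono}
  F_l(s,x)\le2W,\qquad
  F_l(s,x)\le\max_{z\in\cL_{\ge s}}\bigl(\pm(f_l-C_l^*)(z,x)\bigr)^+ .
\end{equation}
Define
\[
  r_l=\max_s\max_{z\in\cL_s}|\zeta_l(z,X_l)-\zeta_l(z_s,X_l)|
  +\max_z|b_l(z,X_l)|,\qquad
  \bar r_l=\sum_{k=l}^{J-1}r_k+2W\ind{A_l},
\]
and, recursively,
\[
  G_J(s)=0,\qquad
  G_l(s)=\max_{s'\ge s}\bigl(G_{l+1}(s')\pm\zeta_l(z_{s'},X_l)\bigr)^+ .
\]
Write $\E_l$ for the conditional expectation given all samples and
$X_0,\dots,X_l$. We claim that
\begin{equation}\label{eq:claim}
  F_l(s,X_l)\le\E_l[G_l(s)+\bar r_l]\qquad\text{for all }l,s .
\end{equation}
Both sides vanish for $l=J$. Assume the claim for $l+1$. On $\{h_l>1/2\}$ the
right-hand side is at least $2W$, which suffices. On $\{h_l\le1/2\}$ we have
$\bar r_l=r_l+\bar r_{l+1}$. There, for $z\in\cL_{s'}$ with $s'\ge s$,
\eqref{eq:dec} gives
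\begin{align*}
  \pm(f_l-C_l^*)(z,X_l)
  &\le\E_l[\pm e_{l+1}(z,X_{l+1})]\pm\zeta_l(z_{s'},X_l)+r_l\\
  &\le\E_l[G_{l+1}(s')\pm\zeta_l(z_{s'},X_l)+\bar r_l]
  \le\E_l[G_l(s)+\bar r_l].
\end{align*}
The last expression is nonnegative, so \eqref{eq:mono} yields
\eqref{eq:claim}.

Unrolling the recursion shows that $G_j(1)$ is the largest of the sums
$\pm\sum_{l=j}^{k-1}\zeta_l(z_{s_l},X_l)$ with $j\le k\le J$ and
$s_j\le\dots\le s_{k-1}$. In such a sum each class occupies an interval of
dates. With $Z_k(s)=\sum_{l=k}^{J-1}\zeta_l(z_s,X_l)$ we thus have, for either
sign,
\[
  G_j(1)\le G\coloneqq2\sum_{s=1}^N\max_{j\le k\le J}|Z_k(s)| .
\]
Hence $\max_y|e_j(y,X_j)|\le\E_j[G+\bar r_j]$, and
$\cE_j\le\|G\|+\|\bar r_j\|$. By \eqref{eq:mart}, $Z_k(s)$ is a martingale as
$k$ decreases, with respect to $\cG_k\vee\sigma(X)$. Doob's inequality gives
$\|G\|\le4\sum_s\Theta_s$. Finally,
$\|r_l\|\le2B\sqrt{\Lambda D/M}+2\sqrt{|\cL|}\,\delta_l$ by parts (b) and (d)
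of Lemma~\ref{lem:one}.
\end{proof}

It remains to bound $\Theta_s$. For $\lambda\ge0$ let
\[
  q(\lambda)\coloneqq\sum_{l=j}^{J-1}\E\bigl[h_l\ind{\{h_l>\lambda\}}\bigr].
\]
For $\lambda\le1/2$, Markov's inequality and Lemma~\ref{lem:one}(c) give
\begin{equation}\label{eq:q}
  \PP(A_j)\le\sum_{l=j}^{J-1}\PP(h_l>1/2)\le2q(\lambda),\qquad
  \Theta_s^2\le4\lambda\sum_{l=j}^{J-1}\E\sigma_l^2(z_s,X_l)+16W^2q(\lambda).
\end{equation}
A single variance in the last sum can be of order $W^2$. For a control that can
be held, the whole sum is essentially of that order too.

\begin{lemma}\label{lem:var}
If $z_s$ can be held, $\lambda\le1/8$ and $\sum_{l=j}^{J-1}\delta_l\le W$, then
$\Theta_s\le20W\sqrt{\lambda+q(\lambda)}$.
\end{lemma}

\begin{proof}
We omit the argument $(z_s,X_l)$ from functions with index $l$. Put
\[
  U_l=W+C_H-v_l\in[0,4W],\qquad\bar U_l=W+C_H-\widetilde C_l .
\]
Then $\E\bar U_l^2=\E U_{l+1}^2-\E\sigma_l^2$. As $z_s$ can be held,
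$v_l\ge\min(f_l,W)-C_H$. On $\{h_l\le1/2\}$ this and \eqref{eq:dec} give
\[
  U_l\le(W-f_l)^++2C_H\le|\bar U_l-\zeta_l|+|b_l|+2C_H .
\]
If $0\le U\le4W$ and $U\le p+p'$ with $p,p'\ge0$, then $U^2\le p^2+8Wp'$.
Indeed, for $U>p$ we have $U^2-p^2\le2U(U-p)$. Moreover
$\E[\bar U_l\zeta_l]=0$ by \eqref{eq:mart}. Using Lemma~\ref{lem:one}(b), we
get
\[
  \E U_l^2\le\E U_{l+1}^2-\E\sigma_l^2+\E\zeta_l^2
  +16W(\delta_l+C_H)+16W^2\PP(h_l>1/2).
\]
Sum over $l$ and use $\E U_J^2\le16W^2$, $JC_H=W$ and \eqref{eq:q}. The result
is
\[
  \sum_{l=j}^{J-1}\E\sigma_l^2\le48W^2+\Theta_s^2+32W^2q(\lambda).
\]
We insert this into the second bound in \eqref{eq:q}. Since $4\lambda\le1/2$,
we obtain $\Theta_s^2\le384W^2\lambda+64W^2q(\lambda)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:part} hold, and let $0\le j<J$ and $\lambda\ge0$. If
$\lambda>0$, suppose that $z_1,\dots,z_N$ can be held. Then
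\begin{equation}\label{eq:main}
  \cE_j\le83NW\sqrt{\lambda+q(\lambda)}
  +2(J-j)B\sqrt{\frac{\Lambda D}{M}}
  +2\sqrt{|\cL|}\sum_{l=j}^{J-1}\delta_l .
\end{equation}
For $\lambda=0$ the first term can be replaced by $19NW\sqrt{(J-j)D/M}$.
\end{theorem}

\begin{proof}
For $\lambda=0$, \eqref{eq:q} gives $\Theta_s\le4W\sqrt{q(0)}$. The first two
terms in Lemma~\ref{lem:path} are then at most $(16N+2\sqrt2)W\sqrt{q(0)}$, and
$q(0)\le(J-j)D/M$ by Lemma~\ref{lem:one}(a).

Let $\lambda>0$. If $\lambda>1/8$ or $\sum_{l=j}^{J-1}\delta_l>W$, the claim
follows from $\cE_j\le2W$. Otherwise Lemma~\ref{lem:var} and \eqref{eq:q} bound
the same two terms by $(80N+2\sqrt2)W\sqrt{\lambda+q(\lambda)}$.
\end{proof}

The trivial partition and $\lambda=0$ give the following replacement for
\cite[Corollary~6.3]{BBH}. It requires no change in the algorithm and no
condition on the design.

\begin{corollary}\label{cor:general}
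Let $\delta_l\le\delta$ for all $l$. For every control problem, the scheme
without the truncation \eqref{eq:trunc} satisfies
\[
  \cE_j\le(J-j)\Bigl(27W\sqrt{\frac{\Lambda D}{M}}+2\sqrt{|\cL|}\,\delta\Bigr).
\]
\end{corollary}

The choice $\lambda>0$ pays off when large leverages are rare. If
$\Psi_l\subset L_2(\mu_l)$, let $\phi_l$ be the vector of an orthonormal basis
of $\Psi_l$ modulo null functions. We call $\kappa_l=|\phi_l|^2$ the
Christoffel function. It satisfies $\int\kappa_l\,d\mu_l\le D$, and its role in
the stability of least squares is known from \cite{CDL}.

\begin{corollary}\label{cor:switch}
Consider a problem of switching type with the partition of
Lemma~\ref{lem:chase}, and let $\delta_l\le\delta$ for all $l$. Then
\begin{equation}\label{eq:sqrtJ}
  \max_j\cE_j\le W\bigl(19|\cL|\sqrt J+8|\cL|^2\sqrt\Lambda\bigr)
  \sqrt{\frac DM}+2J\sqrt{|\cL|}\,\delta .
\end{equation}
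Suppose in addition that $\Psi_l\subset L_2(\mu_l)$ and that, for some
$Q\ge D$,
\begin{equation}\label{eq:Q}
  \int\kappa_l\ind{\{\kappa_l>Q\}}\,d\mu_l\le\frac1{4J}
  \quad\text{a.s.\ for all }l,\qquad M\ge22Q\log(JD).
\end{equation}
Then
\begin{equation}\label{eq:free}
  \max_j\cE_j\le W\bigl(300|\cL|+8|\cL|^2\sqrt\Lambda\bigr)\sqrt{\frac QM}
  +2J\sqrt{|\cL|}\,\delta .
\end{equation}
\end{corollary}

\begin{proof}
We have $N\le|\cL|$ and $JB=4|\cL|^2W$, so $\lambda=0$ gives \eqref{eq:sqrtJ}.

For \eqref{eq:free} we use the matrix Chernoff bound \cite[Theorem~1.1]{Tr} in
the following form. Suppose that a sum of independent positive semidefinite
matrices, of size at most $D$ and norm at most $Q$, has a mean with least
eigenvalue $\theta$. Then its own least eigenvalue is at most $\theta/2$ with
probability at most $De^{-\theta/(8Q)}$.

Given $\cG_{l+1}$, apply this to
$\phi_l\phi_l^\top\ind{\{\kappa_l\le Q\}}$ evaluated at the design points. By
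\eqref{eq:Q}, $\theta\ge3M/4$. Outside an event of probability
$De^{-M/(11Q)}$, the Gram matrix of the design therefore has least eigenvalue
at least $3M/8$, and then $h_l\le3\kappa_l(X_l)/M$. For $\lambda=3Q/M$ it
follows that
\[
  q(\lambda)\le\frac{3}{4M}+JDe^{-M/(11Q)}
  \le\frac{3}{4M}+e^{-M/(22Q)}\le\frac{10Q}{M},
\]
where we used $e^{-t}\le1/(et)$. As $83\sqrt{13}<300$, the claim follows from
\eqref{eq:main}.
\end{proof}

\begin{remark}
The first condition in \eqref{eq:Q} holds with $Q=D$ for indicators of cells of
equal mass. For polynomials of fixed degree $p$ in a Gaussian vector of fixed
dimension, $\kappa_l$ is a polynomial of degree $2p$ in the standardized
vector, and $Q$ of order $(\log2J)^p$ suffices. If value functions are added to
the basis, \eqref{eq:Q} is a condition on random spaces, whereas
\eqref{eq:sqrtJ} holds regardless. If they enter through the offset, it
concerns the fixed basis only.
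\end{remark}

\begin{remark}
Suppose that the partition is trivial or consists of singletons. Let $v^\pi$ be
the value function of the policy that takes a maximizer in \eqref{eq:max}. If
this policy moves from $y$ to $z$, then
$(v_l-v_l^\pi)(y,x)=T_Wf_l(z,x)-P_lv_{l+1}^\pi(z,\cdot)(x)$, and
$|P_lv_{l+1}^\pi|\le W$. So \eqref{eq:mono} holds with the plus sign when
$v^\pi$ replaces $v^*$, and the proofs above bound $(v_j-v_j^\pi)^+$ as well.
The loss $\|\max_y(v_j^*-v_j^\pi)(y,X_j)\|$ is thus at most twice the bound of
Theorem~\ref{thm:main}.
\end{remark}

The purpose of reinforcement is to make $\delta$ small when the time step is
small, see \cite[Proposition~6.6]{BBH}. With \eqref{eq:old} this gain is lost
as $J\to\infty$. With \eqref{eq:free} it can control the total error.

\begin{example}\label{ex:jump}
Let $X$ be a stationary Markov jump process observed at the times $jT/J$, with
marginal law $\mu$, constant jump rate $\beta$ and jump kernel $S$. Take bounded
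orthonormal functions $\psi_1,\dots,\psi_K$ in $L_2(\mu)$ with span $\Psi$. Put
$\Psi_j=\Psi$, $u_j=e^{-\beta T/J}v_{j+1}$ and
\[
  Q=\sup_x\sum_k\psi_k(x)^2,\qquad
  \rho=\sup_{|g|\le1}\inf_{w\in\Psi}\|Sg-w\|_{L_2(\mu)} .
\]
Expanding $P_j$ by the number of jumps gives
$\widetilde C_j(z,\cdot)-u_j(z,\cdot)=Sg$ with $|g|\le2W\beta T/J$. Hence
$\delta_j\le2W\beta T\rho/J$. For a problem of switching type and
$M\ge22Q\log(JK)$ we obtain
\[
  \max_j\cE_j\le\const|\cL|^2W\bigl(\sqrt{\Lambda Q/M}+\beta T\rho\bigr).
\]
If the cash-flows scale as $1/J$, this bound does not depend on $J$. If $S$ is
compact on $L_2(\mu)$ and the $\psi_k$ form a complete system, then $\rho\to0$
as $K\to\infty$.
\end{example}

\section{Examples attaining the bounds}\label{sec:ex}

The following examples have finitely many states, zero offset and a fixed
space $\Psi$. We let $M\to\infty$ with all other parameters fixed.
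Reinforcement does not help in the worst case. To see this, append the date to
the state, and let the cash-flow and the fixed basis functions of date $l$
vanish at states carrying another date. Then all value functions estimated at
dates after $j$ vanish on the support of $\mu_j$, and adding them to $\Psi_j$
changes nothing.

\subsection{The approximation error}

\begin{proposition}\label{prop:delta}
For all $J\ge1$ and $|\cL|\ge2$ there is a problem of switching type with
$\delta_j=\delta>0$ for all $j$ and $M$, and
$\lim_{M\to\infty}\cE_0=J\sqrt{|\cL|-1}\,\delta$.
\end{proposition}

\begin{proof}
Let $n=|\cL|$, and let $X_0=\dots=X_J$ be uniform on $\cL$. Permit all
switches, put $H_j(a,y,x)=C_H\ind{\{y=x\}}$, and let $\Psi$ consist of the
constants. Each $v_j(y,x)$ equals $C_H\ind{\{y=x\}}$ plus a constant, so
$\delta_j=C_H\sqrt{n-1}/n$. By the law of large numbers, the constant in $v_0$
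tends to $JC_H/n$. The constant in $v_0^*$ is $JC_H$, and bounded convergence
gives the claim.
\end{proof}

\subsection{The Monte Carlo error}
In the next two examples $\Psi$ contains $P_jg$ for every $g$, so that
$\delta_j=0$. Moreover $|C_j^*|\le W/2$, and \eqref{eq:trunc} does nothing. We
consider only states of positive probability. With probability tending to one,
all of them occur in the design. The fit to the responses
$g(\bar X_{j+1}^{(m)})$ is linear in $g$ and equals $P_jg+O_\PP(M^{-1/2})$ for
fixed $g$. Backward induction therefore shows that $e_j=O_\PP(M^{-1/2})$, that
$T_W$ is inactive with probability tending to one, and that
\begin{equation}\label{eq:lin}
  (f_j-C_j^*)(z,\cdot)=P_je_{j+1}(z,\cdot)+\nu_j(z,\cdot)+O_\PP(M^{-1}).
\end{equation}
Here $\nu_j(z,\cdot)$ is the fit to
$\xi_m=v_{j+1}^*(z,\bar X_{j+1}^{(m)})-C_j^*(z,X_j^{(m)})$. By the central
limit theorem, the $\sqrt M\nu_j$ have a joint centred Gaussian limit. We shall
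use that $\liminf\|Y_M\|\ge|\E Y|$ whenever $Y_M\to Y$ in law and $Y$ is
integrable.

Both examples are built from \emph{cells}. In a cell the state has a coordinate
$t$ that is uniform on $\{0,\frac12,1\}$, and the fit is a separate affine
function of $t$. For a cell of probability $p$, the formula for the intercept
of a regression line gives
\begin{equation}\label{eq:cell}
  \nu_j(z,x)=\frac1{pM}\sum_{m:\,X_j^{(m)}\text{ in the cell}}
  \bigl(\tfrac52-3t_m\bigr)\xi_m+O_\PP(M^{-1})\qquad\text{at }t=0 .
\end{equation}
We write $\omega_j=(J-j)C_H/2$. The first example shows that
Corollary~\ref{cor:general} is sharp, even for bases of small leverage.

\begin{proposition}\label{prop:general}
For $J\ge2$, $|\cL|\ge5$ and even $D$ there is a control problem with
$\delta_j=0$ and $\kappa_j\le2D$ for all $j$ such that, with the trivial
partition,
\[
  \liminf_{M\to\infty}\sqrt M\,\cE_0\ge\const JW\sqrt{D\log|\cL|}.
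\]
\end{proposition}

\begin{proof}
Put $d=D/2$ and $n=|\cL|-3$. The state is $x=(c,t,\eta)$. The cell index $c$ is
uniform on $\{1,\dots,d\}$ and constant in time, and $t$ is drawn afresh at
every date. We start with $\eta=0\in\R^n$. Given the current state, the next
$\eta$ is uniform on $\{-1,1\}^n$ with probability $t$, and zero otherwise. Let
$\Psi$ consist of the functions of $(c,t)$ that are affine in $t$. It contains
every $P_jg$, and $\kappa_j=d(1+6(t-\frac12)^2)\le2D$.

Let $\cL=\{0,1,\dots,n,+,-\}$. The controls $\pm$ are absorbing and pay
$\pm C_H/2$ per date. The others pay nothing and move as follows. If
$y=i\ge1$ and $\eta\ne0$, the next control is the sign of $\eta^i$. In the
remaining cases, the next control is $0$ if $t\ne0$, and may be chosen in
$\{1,\dots,n\}$ if $t=0$. Induction gives $C_j^*(\pm,\cdot)=\pm\omega_j$,
$C_j^*(z,\cdot)=0$ for all other $z$, $v_j^*(0,x)=0$ and
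$v_j^*(i,x)=\eta^i\omega_j$. In particular $\nu_j(0,\cdot)=0$.

A state with $t=0$ is followed by one with $\eta=0$, where the controls $i$ and
$0$ behave alike. So \eqref{eq:lin} gives
\[
  e_j(0,x)=P_je_{j+1}(0,\cdot)(x)
  +\ind{\{t=0\}}\max_{1\le i\le n}\nu_j(i,x)+O_\PP(M^{-1}).
\]
By \eqref{eq:cell}, the limits of $\sqrt M\nu_j(i,x)$, $1\le i\le n$, at $t=0$
are uncorrelated, hence independent. Their variance is
$d\omega_{j+1}^2\E[t(\frac52-3t)^2]=d\omega_{j+1}^2/4$. Let
$m_n\ge\const\sqrt{\log n}$ be the mean of the maximum of $n$ independent
standard normal variables. Integrating against $\mu_j$ and summing over $j$, we
see that $\sqrt M\int e_0(0,\cdot)\,d\mu_0$ has a limit law with mean
\[
  \frac{m_n\sqrt d}{6}\sum_{j=0}^{J-1}\omega_{j+1}
  =\frac{(J-1)W\,m_n\sqrt d}{24}.
\]
Since $\cE_0\ge\|\int e_0(0,\cdot)\,d\mu_0\|$, the proof is complete.
\end{proof}

The second example is a stopping problem with running rewards. It attains the
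rate in \eqref{eq:free} for $Q$ of any order between $D$ and $JD$. For
$n=\lfloor J/2\rfloor$ it attains the rate in \eqref{eq:sqrtJ}, so a leverage
condition cannot be dispensed with.

\begin{proposition}\label{prop:switch}
For $1\le n\le J/2$ and odd $D\ge5$ there is a problem of switching type with
$|\cL|=2$, $\delta_j=0$ and $\kappa_j\le Q\coloneqq2nD$ for all $j$, such that
\[
  \liminf_{M\to\infty}\sqrt M\,\cE_0\ge\const W\sqrt Q .
\]
\end{proposition}

\begin{proof}
Put $d=(D-3)/2$. The chain waits in a state $\circ$ until a date that is
uniform on $\{1,\dots,n\}$. At that date it is in a uniformly distributed state
$(c,t)\in\{1,\dots,d\}\times\{0,\frac12,1\}$. One step later it is absorbed, in
$\oplus$ with probability $t$ and in $\ominus$ otherwise. Let $\Psi$ be spanned
by the indicators of $\circ,\oplus,\ominus$ and the affine functions of $t$ on
each cell $c$. It contains every $P_jg$. On the support of $\mu_j$, we have
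$\kappa_j\le\frac52nd$ in the cells and $\kappa_j\le2n$ elsewhere.

Let $\cL=\{0,1\}$, with both loops and the edge $1\to0$. The cash-flow is
$C_H/2$ if $y=1$ and $x=\oplus$, and zero otherwise. For $j<J$ we have
$C_j^*(0,\cdot)=0$, and $C_j^*(1,x)>0$ except at $\ominus$ and at the states
$(c,0)$, where it vanishes. With probability tending to one, $f_j(0,\cdot)=0$
and $f_j(1,\ominus)=0$. Since $(c,0)$ is followed by $\ominus$, \eqref{eq:lin}
and the identity $\nu^+=\nu+\nu^-$ give
\[
  e_j(1,x)=P_je_{j+1}(1,\cdot)(x)+\nu_j(1,x)
  +\sum_c\ind{\{x=(c,0)\}}\nu_j(1,x)^-+O_\PP(M^{-1}).
\]
For $1\le j\le n$ each cell has probability $1/(nd)$. By \eqref{eq:cell}, the
limit of $\sqrt M\nu_j(1,(c,0))$ has variance
$nd\,\omega_j^2\E[t(1-t)(\frac52-3t)^2]=nd\,\omega_j^2/12$. As
$\omega_j\ge W/4$ for these $j$, the limit law of $\sqrt Me_0(1,\circ)$ has
mean
\[
  \sum_{j=1}^n\frac{\omega_j}{3n}\sqrt{\frac{nd}{24\pi}}
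  \ge\frac W{12}\sqrt{\frac{nd}{24\pi}} .
\]
It remains to note that $nd\ge Q/10$.
\end{proof}

\subsection{Conclusions}
Measured in units of $W\sqrt{D/M}$ and for fixed $|\cL|$, the worst-case Monte
Carlo error is of order $J$ in general and of order $\sqrt J$ for problems of
switching type. It is of order one if, in addition, \eqref{eq:Q} holds with
$Q\asymp D$. In the last case a relative Monte Carlo error $\epsilon$ is
reached with $M$ of order $D(\epsilon^{-2}+\log(JD))$. By
Theorem~\ref{thm:cost}, with the other parameters fixed, the work then grows
like $J\log J$. The fitted value iteration bound would call for $J^3$, and
\eqref{eq:old} for exponential work.

Some limits of these results should be kept in mind. The lower bounds concern
the least squares scheme, not all estimators, and we do not claim that the
powers of $|\cL|$ in the Monte Carlo terms of Corollary~\ref{cor:switch} are
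optimal. As in \cite[Corollary~6.3]{BBH}, the approximation error refers to
$\widetilde C_j$ and the samples of different dates are independent. Whether
\eqref{eq:free} survives when one set of trajectories serves all dates is left
open.

\end{document}
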